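# Consideration Circuits: Sharp Depth Separations Beyond Three Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consideration circuits model multistage choice by composing multinomial logit (MNL) units. Xiao and Jia (2026) showed that, on one three-item task, reaching error $\epsilon$ at depth 2 costs a factor $1/\epsilon$ more taste-vector norm than at depth 3. We determine how large the gaps between depths can be. On $n$ affinely independent items, depth 2 approximates every choice table with norm $O(\epsilon^{-\lceil n/2\rceil}\log(1/\epsilon))$. For almost every table its optimal norm is $\epsilon^{-n/2+\Theta(\log\log n)}$, against $\Theta(\log(1/\epsilon))$ at depth 3. For general admissible features, depth 2 can have an error floor, and the worst-case norm at depth 3 is exactly $\Theta(\log(1/\epsilon)/\epsilon)$. This gives a sharp separation between depths 3 and 4. All lower bounds allow any width and any menu-independent routing biases.

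## 1. Introduction

Consider-then-choose models describe a decision maker who forms a shortlist before selecting an item (Manzini and Mariotti 2014). The consideration circuits of Xiao and Jia (2026) make this process feature-based and repeat it over several stages, each built from MNL units (Luce 1959, McFadden 1974). The cost of a circuit is the largest norm of its taste vectors.

Their main theorem concerns a three-item compromise task. The optimal norm for error $\epsilon$ is $\Theta(\log(1/\epsilon)/\epsilon)$ at depth 2 and $\Theta(\log(1/\epsilon))$ at depth 3. They also study all *admissible* instances, those on which every choice table can be approximated at some depth. There, depth 3 needs norm at most $O(\epsilon^{-\kappa}\log(1/\epsilon))$ for an exponent $\kappa$ that depends on the features, and depth 4 needs only logarithmic norm.

These results leave open how much one stage can save. We show that the saving from depth 2 to depth 3 can be far greater than $1/\epsilon$, and typically is. From depth 3 to depth 4, the largest possible saving is exactly of order $1/\epsilon$. Our contributions are the following.

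- **The depth separation on $n$ items.** For affinely independent features and almost every choice table, the exponent of $1/\epsilon$ separating depths 2 and 3 is $n/2-\Theta(\log\log n)$. No table has an exponent above $\lceil n/2\rceil$. In particular, depth 2 is already universal for these features (§4.1).
- **The optimal rate for universality.** Depth 2 is not universal on general admissible instances. At depth 3, one can always take $\kappa=1$ (§4.2).
- **A second sharp separation.** On a planar task with 18 items and 12 menus, depth 3 requires norm $\Omega(\log(1/\epsilon)/\epsilon)$ at any width (§4.2).

### 1.1. Related Work

**Consideration circuits.** The closest work is Xiao and Jia (2026). Besides the results above, they give a task with 60 items and 48 menus on which each fixed depth-3 graph needs norm $\omega(\log(1/\epsilon))$. That bound gives no rate and does not cover graphs that grow with the accuracy.

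We use several of their ideas: cancelling biases by comparing routing odds across menus, amplifying the small probabilities that sources put on wrong items, and gating a source against a common reference source. Our planar task also follows their pattern of two deletions and one addition, repeated in transformed copies. The new ingredients are a multiscale analysis of depth 2, a tie-breaking rule at scale $\epsilon$, and a persistence estimate that is uniform in the width.

**Rationalizing choice.** Kalai et al. (2002) measure a choice function by the number of rankings needed to explain it, and show that almost all choice functions need the maximum number. Our first theorem is similar in spirit, with the norm exponent as the measure. Routing biases play the role of transfers in mechanism design. Lemmas 6 and 7 are softmax forms of the monotonicity and potential arguments of Rochet (1987).

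**Depth separation.** For neural networks, Eldan and Shamir (2016) and Telgarsky (2016) separate depths by width, and Parkinson et al. (2024) do so by norm at unbounded width. Here the task is fixed and the cost is a function of the accuracy.

## 2. Preliminaries

A *catalog* $X=(x_1,\dots,x_n)$ lists feature vectors in $\mathbb R^d$. Its diameter is denoted by $\Delta$. A *menu* is a nonempty subset of $[n]$, and an *instance* is a catalog together with a family $\mathcal F$ of $m$ menus. A *choice table* assigns a target $c(S)\in S$ to each $S\in\mathcal F$. An instance with a table is a *task*. We write $S+j$ and $S-j$ for adding and deleting an item. Logarithms are natural.

Following Xiao and Jia, an instance is *admissible* if:

- **(E)** in each menu, no feature vector lies in the convex hull of the others;
- **(T)** the feature sets of two distinct non-singleton menus are never translates.

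They show that both conditions are needed to approximate every table, at any depth. Affinely independent catalogs, such as one-hot features, are admissible for every $\mathcal F$.

## 3. The Consideration Circuit

**Definition 1 (Xiao and Jia 2026).** A *consideration circuit* is a finite directed acyclic graph with a unique sink, a taste $w_v\in\mathbb R^d$ at each node, and a bias $b_{qv}\in\mathbb R$ on each edge. On menu $S$, node $v$ produces a distribution $p_v^S$ on $S$ and a summary $\mu_v^S=\sum_i p_v^S(i)x_i$. At a source, $p_v^S(i)\propto\exp(w_v^\top x_i)$. At any other node,
$$
p_v^S=\sum_q\gamma_q^S\,p_q^S,\qquad \gamma_q^S\propto\exp\bigl(b_{qv}+w_v^\top\mu_q^S\bigr),
$$
where $\gamma^S$ is a probability vector on the predecessors $q$ of $v$. The *depth* is the number of nodes on a longest path.

The *error* of node $v$ on $S$ is $1-p_v^S(c(S))$. The error of the circuit is the largest error of its sink over $\mathcal F$. For a given task, let
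$$
N_k^*(\epsilon)=\inf\Bigl\{\max_v\|w_v\|:\ \text{depth}\le k,\ \text{error}\le\epsilon\Bigr\},
$$
with $\inf\varnothing=\infty$. Width and biases are unrestricted. The symbols $O_X,\Omega_X,\Theta_X$ refer to $\epsilon\downarrow0$, with constants depending on the catalog.

We use two results of Xiao and Jia, only to compare our rates with the logarithmic rate:

- **(K1)** If $\mathcal F$ has a non-singleton menu, then $N_k^*(\epsilon)=\Omega_X(\log(1/\epsilon))$ for every $k$.
- **(K2)** On an affinely independent catalog, every table has $N_3^*(\epsilon)=O_X(\log(1/\epsilon))$.

## 4. Structural Results

We first compare depths 2 and 3 on affinely independent catalogs, then turn to all admissible instances. All proofs are in Appendix A.

### 4.1. A Depth Separation on $n$ Items

Let $\mathcal F$ consist of all menus on $[n]$, with $n\ge2$. For affinely independent features, (K1) and (K2) give $N_3^*(\epsilon)=\Theta_X(\log(1/\epsilon))$ for every table. The next theorem gives the cost of removing one stage.

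**Theorem 2 (Depth separation on $n$ items).**

*(i) For every affinely independent catalog and every table,*
$$
N_2^*(\epsilon)=O_X\bigl(\epsilon^{-\lceil n/2\rceil}\log(1/\epsilon)\bigr).
$$

*(ii) There are absolute constants $C,n_0$ such that, for $n\ge n_0$, at least a fraction $1-1/n$ of all tables have the following property. On every affinely independent catalog, for all sufficiently small $\epsilon$,*
$$
\epsilon^{-n/2+C\log\log n}\ \le\ N_2^*(\epsilon)\ \le\ \epsilon^{-n/2+\frac13\log\log n}.
$$
*For these tables, the lower bound holds on every catalog in every dimension.*

Thus the factor $1/\epsilon$ of the compromise task becomes $\epsilon^{-(1/2-o(1))n}$, and the constant $1/2$ is optimal. Since the lower bound holds for all features, no item-wise encoder with bounded outputs avoids it. The constants $C$ and $n_0$ from our proof are very large, so part (ii) is an asymptotic statement.

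**Where the exponent comes from.** Split the items at the midpoint of the sink's scores. A typical table forces the scores in the upper group to cluster tightly. If the lower group has $l$ items, the upper group spans at most an $O(\epsilon^{l/2})$ fraction of the score range. Repeating the argument within the upper group costs a factor $\epsilon^{-1/2}$ per item. The matching construction places two items at each of the scales $1,\epsilon,\epsilon^2,\dots$.

### 4.2. Universality and a Second Separation

Without affine independence, no norm need suffice at depth 2.

**Proposition 3 (Depth 2 is not universal).** *On the admissible task with features $0,1,3\in\mathbb R$ and*
$$
\{0,1\}\mapsto1,\qquad\{1,3\}\mapsto1,\qquad\{0,3\}\mapsto3,
$$
*every circuit of depth at most 2 has error at least $1/4$.*

At depth 3, in contrast, a single exponent serves all admissible instances.

**Theorem 4 (Universality with exponent one).** *Every admissible task satisfies*
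$$
N_3^*(\epsilon)=O_X\!\left(\frac{\log(1/\epsilon)}{\epsilon}\right).
$$
*The bound is attained with at most $2m+2$ nodes, and every taste except the sink's has logarithmic norm. At depth 4, norm $O_X(\log(1/\epsilon))$ is attained with at most $3m+3$ nodes.*

The depth-4 rate is due to Xiao and Jia, whose circuit has $m^2+m+3$ nodes. The depth-3 rate cannot be improved, even in its logarithmic factor.

**Theorem 5 (Separation of depths 3 and 4).** *There is an admissible task in $\mathbb R^2$ with 18 items and 12 menus for which*
$$
N_3^*(\epsilon)=\Theta\!\left(\frac{\log(1/\epsilon)}{\epsilon}\right),\qquad
N_4^*(\epsilon)=\Theta\!\left(\log\frac1\epsilon\right).
$$

By (K1), greater depth cannot lower the order further. Table 1 collects the rates.

| Task | Depth 2 | Depth 3 | Depth $\ge4$ |
|---|---|---|---|
| Three-item compromise | $\Lambda/\epsilon$ | $\Lambda$ | $\Lambda$ |
| Affinely independent, almost every table | $\epsilon^{-n/2+\Theta(\log\log n)}$ † | $\Lambda$ | $\Lambda$ |
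| Admissible, worst case | $\infty$ † | $\Lambda/\epsilon$ † | $\Lambda$ |

*Table 1. Order of the optimal norm, with $\Lambda=\log(1/\epsilon)$. Entries marked † are new; the others are from Xiao and Jia (2026).*

## 5. Conclusion

The worst-case norm on admissible tasks is now determined at every depth. It is infinite at depth 2, of order $\log(1/\epsilon)/\epsilon$ at depth 3, and logarithmic from depth 4 on. With affinely independent features, depth 2 is universal and has typical exponent $n/2-\Theta(\log\log n)$. The exponent of the hardest table lies between $n/2-O(\log\log n)$ and $\lceil n/2\rceil$, and its exact value remains open.

## Appendix A. Proofs for Section 4

A circuit consisting of one source may be regarded as feeding a sink with zero taste, so we assume that the sink has predecessors. If its taste is $w$, write $f_q(S)=w^\top\mu_q^S$ for the score of predecessor $q$. Write $\gamma^S(G)$ for the routing mass of a set $G$ of predecessors. We omit $q$ inside averages and maxima.

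Suppose the circuit has error at most $\epsilon$, and let $G_S$ be the set of predecessors with error at most $2\epsilon$ on $S$. Markov's inequality gives
$$
\gamma^S(G_S)\ge\tfrac12,\qquad
\gamma^S(G)\le2\epsilon\quad\text{if every }q\in G\text{ has error}\ge\tfrac12\text{ on }S.\tag{1}
$$

### A.1. Two routing lemmas

**Lemma 6 (Two-menu inequality).** *Let $G,G'$ be nonempty sets of predecessors. Let $\mathbb E$ average under $\gamma^S$ conditioned on $G$, and $\mathbb E'$ under $\gamma^T$ conditioned on $G'$. Then*
$$
\mathbb E[f(S)-f(T)]+\mathbb E'[f(T)-f(S)]\ \ge\ \log\frac{\gamma^S(G)\,\gamma^T(G')}{\gamma^T(G)\,\gamma^S(G')}.
$$

*Proof.* The biases cancel in the ratio $\gamma_q^T/\gamma_q^S$, which equals $\exp(f_q(T)-f_q(S)+\zeta)$ with $\zeta$ independent of $q$. By Jensen's inequality,
$$
\log\frac{\gamma^T(G)}{\gamma^S(G)}\ge\mathbb E[f(T)-f(S)]+\zeta,\qquad
\log\frac{\gamma^S(G')}{\gamma^T(G')}\ge\mathbb E'[f(S)-f(T)]-\zeta.
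$$
Add the two inequalities. $\square$

Every circuit is exact on singleton menus, so the constructions below ignore them.

**Lemma 7 (Selection).** *Assign to each menu $S$ a node $q(S)$ with error at most $\epsilon/2$ on $S$. Suppose that a vector $v$, a function $\phi$ on menus, and a margin $\eta>0$ satisfy*
$$
v^\top\mu_{q(S)}^S-\phi(S)\ \ge\ v^\top\mu_{q(S)}^T-\phi(T)+\eta\qquad\text{whenever }q(T)\ne q(S).
$$
*Then a sink over these nodes, with suitable biases and taste $Mv$ for $M=\eta^{-1}\log(2m/\epsilon)$, has error at most $\epsilon$.*

*Proof.* Let $\beta_q$ be the minimum of $v^\top\mu_q^S-\phi(S)$ over the menus assigned to $q$, and give $q$ the bias $-M\beta_q$. On menu $T$, subtract $M\phi(T)$ from all logits. The logit of $q(T)$ is then nonnegative, and all others are at most $-M\eta$. The other nodes receive total mass at most $me^{-M\eta}=\epsilon/2$. $\square$

### A.2. Proof of Theorem 2: the lower bound

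The *successive choices* from $S$ are $c(S)$, then $c(S-c(S))$, and so on, with each chosen item deleted in turn.

**Definition 8 (Rich tables).** Let $k_0\ge3$. A table is *$k_0$-rich* if the following holds. Take any $I\subseteq[n]$ with $|I|\ge k_0$, any distinct $a,b,j\in I$, and any $B\subseteq I\setminus\{b,j\}$ with $a\in B$ and $|B|\le3|I|/4$. Then there is a menu $S$ with $B+b\subseteq S\subseteq I-j$ such that, for $T=S+j$:

- **(R1)** $c(S)=a$ and $c(T)=b$;
- **(R2)** the first $\lceil3|B|/4\rceil$ successive choices from $S$ lie in $B$;
- **(R3)** if $|B|\ge2$, then $B$ has a partition into at most four nonempty parts such that, for each part $Y$, the first $\lceil|B|/2\rceil$ successive choices from $T\setminus Y$ lie in $B$.

**Lemma 9 (Almost every table is rich).** *For large $n$ there is $k_0=O(\log\log n)$ such that a uniformly random table is $k_0$-rich with probability at least $1-1/(2n)$.*

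*Proof.* The targets of a uniform table are independent and uniform on their menus. Fix $I,B,a,b,j$, and put $k=|I|$ and $s=|B|$. We may assume that $k$ exceeds any given absolute constant. Fix a partition of $B$ into at most four nonempty parts of size at most $\lceil s/4\rceil$.

The pool $I\setminus(B\cup\{b,j\})$ has at least $k/5$ items. With $h=\lfloor k/(5e^{41})\rfloor$, it has at least $(k/(5h))^h\ge e^{41h}$ subsets $W$ of size $h$. For each of them, test $S=B\cup W\cup\{b\}$ as follows.

First reveal $c(S)$ and $c(T)$. Condition (R1) holds with probability at least $k^{-2}$. Then reveal the choices in (R2) and (R3) in order, stopping at the first one outside $B$. There are at most $5s$ steps. None of them examines $T$, so a menu that was revealed earlier already has its target in $B$.

Each examined menu has at most $h+2$ items outside $B$, and some number $y\ge s/8$ of items in $B$. Indeed, $y>s/4$ in (R2), while in (R3)
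$$
y\ge s-\lceil s/4\rceil-\lceil s/2\rceil+1\ge(s-1)/4\ge s/8.
$$
A newly revealed target therefore lies in $B$ with probability at least $y/(y+h+2)\ge e^{-8(h+2)/s}$. The whole test succeeds with probability at least $k^{-2}e^{-40(h+2)}$.

Every menu examined for $W$ meets the pool exactly in $W$, so the tests are independent. They all fail with probability at most
$$
\exp(-k^{-2}e^{h-80})\le\exp(-e^{\alpha k})
$$
for an absolute constant $\alpha>0$. Set $k_0=\lceil(2/\alpha)\log\log n\rceil$. For $k\ge k_0$ and large $n$, we have $e^{\alpha k}\ge e^{\alpha k/2}\log n\ge6k\log n$. There are at most $n^k2^kk^3\le n^{5k}$ tuples $(I,B,a,b,j)$ with $|I|=k$. The total failure probability is thus at most $\sum_{k\ge k_0}n^{-k}\le1/(2n)$. $\square$

**Sink scores.** Fix a $k_0$-rich table, any catalog, and a depth-2 circuit with error at most $\epsilon\le1/256$. Put $t_i=w^\top x_i$, so that $f_q(S)=\sum_i p_q^S(i)t_i$. For a set $J$ of items, let $D(J)=\max_Jt-\min_Jt$.

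Fix $I$ with $k=|I|\ge k_0$. Shift the scores so that $\min_It=0$, which changes no routing weight, and write $D=D(I)$. All menus below are subsets of $I$, so $0\le f\le D$. Let $\mathbb E_S$ average under $\gamma^S$ conditioned on $G_S$, and put $F(S)=\mathbb E_Sf(S)$. Lemma 6 with $G=G_S$ and $G'=G_T$, together with (1), gives
$$
F(T)\ge\mathbb E_T[f(T)-f(S)]\ge\mathbb E_S[f(T)-f(S)]-2.\tag{2}
$$

Now let $S$ and $T=S+j$ be as in Definition 8. A source's law on a submenu is the conditional law, so
$$
f(T)=p^T(j)\,t_j+(1-p^T(j))f(S).\tag{3}
$$
For the same reason, each source in $G_T$ has $p^S(b)\ge1-2\epsilon$, and hence $\gamma^S(G_T)\le2\epsilon$. If $G\subseteq G_S$ and $G'\subseteq G_T$ satisfy $\gamma^S(G),\gamma^T(G')\ge1/4$, Lemma 6 yields
$$
\max_G[f(S)-f(T)]+\max_{G'}[f(T)-f(S)]\ge\log\frac1{32\epsilon}\ge2.\tag{4}
$$
Such a pair exists (take $B=\{a\}$), so $D\ge1$.

From now on, choose $a,b\in I$ with $t_a=0$ and $t_b=D$, and set
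$$
L=\{i\in I:t_i\le D/2\},\qquad H=I\setminus L,\qquad \rho=D(L)+2,\qquad e(S)=F(S)-t_{c(S)}.
$$
Note that $a\in L$, $b\in H$, and $D(L)=\max_Lt$.

**Lemma 10 (Amplification by deletion).** *Suppose that $b\in S$, that the first $\ell\ge1$ successive choices from $S$ lie in $L$, and that $e(S)\ge\rho/2$. Then $D\ge(4\epsilon)^{-\ell}e(S)$.*

*Proof.* Let $S'=S-c(S)$. On $G_S$ we have $f(S)\le t_{c(S)}+2\epsilon f(S')$, so $\mathbb E_Sf(S')\ge e(S)/(2\epsilon)$. Since $F(S)\le e(S)+D(L)$, inequality (2) gives
$$
F(S')-D(L)\ \ge\ \frac{e(S)}{2\epsilon}-e(S)-2\rho\ \ge\ \frac{e(S)}{2\epsilon}-5e(S)\ \ge\ \frac{e(S)}{4\epsilon}.
$$
The left side is at most $D$. It is also at most $e(S')$ when $c(S')\in L$. Iterate $\ell$ times. $\square$

**Lemma 11 (Splitting).** *Let $k>4k_0$ and $l=|L|$. If $l>3k/4$, then $D\ge(4\epsilon)^{-k/2}$. Otherwise,*
$$
D\ge\tfrac1{256}(4\epsilon)^{-l/2}D(H).
$$

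*Proof.* We apply richness twice, with $j$ in each group.

*Adding an item of $L$.* Suppose $l\ge2$, and choose $j\in L-a$ with $t_j=D(L)$. Take any $B\subseteq L-j$ with $a\in B$ and $|B|\le3k/4$, and let $S,T$ be given by richness.

On $G_T$ we have $f(S)\ge(1-2\epsilon)D\ge t_j$, so $f(T)\le f(S)$ by (3). The set $G=\{q\in G_S:f_q(S)\le2F(S)\}$ has $\gamma^S(G)\ge1/4$ by Markov's inequality. On $G$, (3) gives $f(S)-f(T)\le\max\{0,2F(S)-t_j\}$. Hence (4) forces $2F(S)\ge t_j+2$, that is, $e(S)\ge\rho/2$. By (R2) and Lemma 10,
$$
D\ge(4\epsilon)^{-\lceil3|B|/4\rceil}\rho/2.\tag{5}
$$

If $l>3k/4$, take $|B|=\lfloor3k/4\rfloor$. Since $k\ge12$, we have $3|B|/4\ge k/2$, and $\rho\ge2$ gives the first claim. If $2\le l\le3k/4$, take $B=L-j$. Since $\lceil3(l-1)/4\rceil\ge l/2$, (5) gives
$$
D\ge(4\epsilon)^{-l/2}\rho/2.\tag{6}
$$

*Adding an item of $H$.* Suppose $l\le3k/4$. Choose $j\in H-b$ with $t_j=D-D(H)$, and apply richness with $B=L$ to obtain new menus $S,T$.

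On $G_S$ we have $f(S)\le2\epsilon D\le t_j$, so $f(S)\le f(T)$. The set
$$
G'=\{q\in G_T:\ D-f_q(T)\le2(D-F(T))\}
$$
has $\gamma^T(G')\ge1/4$. By (4), some $q\in G'$ has $f_q(T)>f_q(S)$, and then $f_q(T)<t_j$ by (3). Therefore $D-F(T)\ge D(H)/2$. On $G_T$ we also have $D-f(T)\le D\,p^T(L)+2\epsilon D(H)$. Averaging gives
$$
D\,\mathbb E_T[p^T(L)]\ge D(H)/4.\tag{7}
$$
Since $p^T(L)\le2\epsilon$ on $G_T$, it follows that $D\ge D(H)/(8\epsilon)$. This settles the case $l=1$.

Let $l\ge2$. If $D(H)<128\rho$, then (6) proves the claim, so assume $D(H)\ge128\rho$. By (7), some part $Y$ in (R3) satisfies $D\,\mathbb E_T[p^T(Y)]\ge D(H)/16$. Put $T'=T\setminus Y$. On $G_T$ we have $f(T')\ge3D/4$, so
$$
f(T')-f(T)=\sum_{i\in Y}p^T(i)\bigl(f(T')-t_i\bigr)\ge\frac D4\,p^T(Y).
$$
By (2), $F(T')\ge D(H)/64-2$. As $c(T')\in L$,
$$
e(T')\ge D(H)/64-\rho\ge D(H)/128\ge\rho.
$$
Now (R3) and Lemma 10 give $D\ge(4\epsilon)^{-l/2}D(H)/128$. $\square$

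**Completing the lower bound.** We claim that every $I$ of size $k\ge k_0$ satisfies
$$
D(I)\ge256^{-k}(4\epsilon)^{-(k-4k_0)/2}.
$$
For $k\le4k_0$, this follows from $D(I)\ge1$. For larger $k$, the first case of Lemma 11 gives it directly. In the second case $k_0<|H|=k-l<k$, and the claim follows by induction.

Since $D([n])\le\Delta\|w\|$, every $k_0$-rich table has $N_2^*(\epsilon)=\Omega_X(\epsilon^{-n/2+2k_0})$. Lemma 9 now gives the lower bound in Theorem 2(ii), after enlarging $C$ to absorb the constant factor.

### A.3. Proof of Theorem 2: a matching construction

Call a table *rational on $Z$* if its choices from subsets of $Z$ maximize one strict ranking of $Z$.

**Proposition 12 (Two items per scale).** *Let the catalog be affinely independent, and let the table be rational on a set $Z$ of $s\ge2$ items. With $K=\lceil(n-s)/2\rceil$,*
$$
N_2^*(\epsilon)=O_X\bigl(\epsilon^{-(K+1)}\log(1/\epsilon)\bigr).
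$$

*Proof.* By affine independence, any vector of item scores is realized, up to an additive constant, by a taste whose norm is $O_X(1)$ times the score range. We may therefore specify a source by positive item weights $\omega_j$, with $p^T(j)=\omega_j/\omega(T)$ and $\omega(T)=\sum_{j\in T}\omega_j$. Let $\delta>0$ be small. Constants in $O(\cdot)$ depend only on $n$.

*Scores and potential.* Remove one item from $Z$ if $n-s$ is odd. Partition the items outside $Z$ into pairs $L_0,\dots,L_{K-1}$, and put $L_K=Z$. For $k<K$, give the two items of $L_k$ the scores $t=-\delta^k$ and $t=-\delta^k+\delta^{k+1}$. Give all items of $Z$ the score $-\delta^K$. Let $v$ realize these scores, and now write $f(T)=\sum_jp^T(j)t_j$. The additive constant cancels in Lemma 7.

The *level* of a menu $T$ is the least $k$ with $T\cap L_k\ne\varnothing$. For $T$ of level $k<K$, put $T^-=T\cap L_k$ and $T^+=T\setminus L_k$, and define
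$$
\phi(T)=\delta^k\Bigl(-1+8\delta\,\mathbf 1[|T^-|=1]+\sum_{j\in T^+}\pi_{kj}\Bigr),\qquad
\pi_{kj}=\begin{cases}\delta^2,&j\in L_{k+1},\\ \delta^3,&j\text{ in a later block.}\end{cases}
$$
At level $K$, put $\phi(T)=-\delta^K-\delta^{K+1}$. For $T$ of level $k<K$ and $j$ in any block after $L_k$,
$$
\phi(T)\ge\min_Tt,\qquad \delta^k\pi_{kj}\ge\delta^{K+1}.\tag{8}
$$
We construct sources satisfying Lemma 7 with margin $\eta=\delta^{K+1}/2$.

*Menus of level $K$.* Rank all items by increasing $t$, breaking the ties in $Z$ by its rationalizing ranking. Assign all menus of level $K$ to one source whose weights fall by a factor $\delta^{K+2}$ at each step down this ranking. Its error on these menus is $O(\delta)$, and $f-\phi=\delta^{K+1}$ on them. On every other menu, $f-\phi\le O(\delta^{K+2})$ by (8). The margin holds.

*Menus of level $k<K$.* Each such non-singleton menu $S$ receives its own source. Write $i=c(S)$, $\pi_j=\pi_{kj}$, and $A=4n+12$.

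Call an item *dominant* if it lies in an earlier block or in $L_k\setminus S$. In order of decreasing $t$, give the dominant items weights $\delta^{-(K+2)},\delta^{-2(K+2)},\dots$. Give each item $j\notin S$ of a later block weight $\pi_j/2$. Within $S$, use the following weights.

| Case | Target $i$ | Items of $S^-$ other than $i$ | Items $j\in S^+$ other than $i$ |
|---|---|---|---|
| (a) $i\in S^+$ | $1$ | $3\delta$ | $\delta$ |
| (b) $S^-=\{i\}$ | $1$ | none | $A\delta$ |
| (c) $i\in S^-=L_k$ | $1$ | $A\delta$ | $2\pi_j$ |

The error on $S$ is $O(\delta)$. For this source, define
$$
r_j=1+\frac{t_j}{\delta^k},\qquad g(T)=\sum_jp^T(j)r_j,\qquad h(T)=\frac{f(T)-\phi(T)}{\delta^k}.
$$
Then $r_j\in\{0,\delta\}$ on $L_k$, and $r_j\in[1-\delta,1]$ on later blocks. For $T$ of level $k$,
$$
h(T)=g(T)-8\delta\,\mathbf 1[|T^-|=1]-\sum_{j\in T^+}\pi_j.
$$
Since $\omega(S)=1+O(\delta)$, the weights give:

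- in (a), $3\delta-O(\delta^2)\le1-g(S)\le7\delta$ and $h(S)=1-O(\delta)$;
- in (b), $g(S)=O(\delta)$ and $h(S)\ge(A-8)\delta-O(\delta^2)$;
- in (c), $g(S)=O(\delta)$ and $h(S)\ge A\delta^2-O(\delta^3)$.

Every menu $T\ne S$ is of one of five types. For the first four we show $h(S)-h(T)\ge\delta^2$, which suffices because $k+2\le K+1$.

1. *$T$ contains a dominant item.* The dominant item of $T$ with least $t$ has probability $1-O(\delta^{K+2})$. If $T$ has level below $k$, then $h(T)\le O(\delta^3)$ by (8). Otherwise we are in case (a) or (b), and $h(T)\le\delta+O(\delta^3)$.

2. *$T$ has level $k'>k$.* Since $f(T)\le0$ and $\phi(T)\ge-\delta^{k'}-\delta^{K+1}$, we have $h(T)\le\delta^{k'-k}+\delta^2$. This suffices except in case (c) with $k'=k+1$. There, items of $L_{k+1}$ have weight at least $\delta^2/2$ and later items have weight at most $2\delta^3$. The later items thus have total probability at most $4n\delta$. Hence $f(T)\le-\delta^{k+1}+(4n+1)\delta^{k+2}$, and $h(T)\le(4n+2)\delta^2$.

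3. *$T$ has level $k$ and $T^-\subsetneq S^-$.* Then $|S^-|=2$ and $|T^-|=1$. In case (a), $g(T)\le1$. In case (c), $g(T)\le\delta+2n\delta^2/(A\delta)\le2\delta$. Either way $g(T)-g(S)\le7\delta$, so $h(S)-h(T)\ge\delta-O(\delta^2)$.

4. *$T^-=S^-$ and $i\notin T$.* We are in case (a), and $p^T(T^-)\ge3/(n+3)$. Hence $h(T)\le g(T)\le1-2/(n+3)$.

5. *$T^-=S^-$ and $i\in T$.* Here $1\le\omega(T)\le1+O(\delta)$. Put $\xi_j=\omega_j(r_j-g(S))/\omega(T)$. Since $\sum_{j\in S}\xi_j=0$,
$$
h(S)-h(T)=\sum_{j\in S\setminus T}(\xi_j-\pi_j)+\sum_{j\in T\setminus S}(\pi_j-\xi_j).
$$
For $j\in T\setminus S$, we have $\xi_j\le\pi_j/2$. For $j\in S\setminus T$, we have $\xi_j\ge3\pi_j/2$. In case (a) this follows from $\omega_j=\delta$ and $r_j-g(S)\ge2\delta-O(\delta^2)$. In cases (b) and (c) it follows from $\omega_j\ge2\pi_j$ and $r_j-g(S)=1-O(\delta)$. Each term of the two sums is therefore at least $\pi_j/2$, and (8) gives the margin.

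Take $\delta$ to be a sufficiently small constant multiple of $\epsilon$ and apply Lemma 7. The sources have norm $O_X(\log(1/\epsilon))$, and the sink has the stated norm. $\square$

**Completing the upper bounds.** Every table is rational on any two items. Taking $s=2$ proves Theorem 2(i).

For (ii), let $s=\lfloor\log\log n\rfloor$. A random table is rational on a given set of size $s$ with probability at least $s^{-2^s}$. This is $n^{-o(1)}$, because $2^s\le(\log n)^{\log2}$. These events are independent for $\lfloor n/s\rfloor$ disjoint sets, so for large $n$ one of them occurs with probability at least $1-1/(2n)$. In that case
$$
K+1\le\frac n2-\frac12\log\log n+2<\frac n2-\frac13\log\log n,
$$
and the strict inequality absorbs the logarithmic factor. Together with §A.2, this proves Theorem 2. $\square$

### A.4. Proof of Proposition 3

The three menus are pairs of lengths $a=1,2,3$, so the instance is admissible. Their targets are the upper, lower, and upper endpoints, respectively.

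On a pair of length $a$, a source with taste $u$ has summary equal to the midpoint plus $(a/2)\tanh(au/2)$. The midpoint cancels at the sink. The second term is increasing in $a$ for $u>0$ and nonincreasing for $u\le0$. The total routing mass $W(a)$ of the sources with $u>0$ is therefore monotone in $a$.

The upper endpoint has probability at least $W(a)/2$, and the lower endpoint at least $(1-W(a))/2$. Error below $1/4$ would require $W(1)>1/2$, $W(2)<1/2$, and $W(3)>1/2$, contradicting monotonicity. $\square$

### A.5. Proof of Theorem 4

Discard the singleton menus. Choose $v$ such that $y\mapsto v^\top y$ is injective on the finite set of vectors $x_i-x_j$. On menu $S$, define the *height* of a point $y$ as $v^\top y-\min_{i\in S}v^\top x_i$. The height of a node is that of its summary.

Let $\mathcal H_S$ be the set of item heights on $S$. By (E), the items of a menu have distinct heights. The set $\mathcal H_S$ determines the features of $S$ up to translation, so by (T) these sets are pairwise distinct. Rescale $v$ so that distinct elements of $\bigcup_S\mathcal H_S$ differ by at least 1.

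**Lemma 13 (A reference source).** *There is a source $R$ whose heights $r(S)$, $S\in\mathcal F$, are distinct and lie in $(0,1/4)$.*

*Proof.* The source with taste $-\tau v$ has height $-\frac{d}{d\tau}\log\sum_{h\in\mathcal H_S}e^{-\tau h}$. This is positive, analytic in $\tau$, and tends to 0 as $\tau\to\infty$.

If two menus gave the same function, their exponential sums would be proportional. Both sums tend to 1, so they would be equal. Linear independence of exponentials would then make the two height sets equal, a contradiction. Each pair of functions therefore agrees only on a discrete set. Choose a large $\tau$ outside these sets. $\square$

Fix $\sigma\in(0,1/4]$ with $|r(S)-r(A)|\ge\sigma$ for all $S\ne A$. Call a menu $A$ *active* if its target has positive height. By (E), there is a direction $u_A$ that has no ties on any menu and is maximized on $A$ by $c(A)$. For inactive $A$, take $u_A=-v$.

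Let $g_A(S)$ be the height of the $u_A$-best item of $S$, and put $d_A(S)=g_A(S)-r(S)$. Then
$$
|d_A(S)-d_A(A)|\ge\sigma\qquad(S\ne A).\tag{9}
$$
Let $Q_A$ be the source with taste $\lambda u_A$. Heights below are stated up to terms $O_X(e^{-\alpha\lambda})$, for some $\alpha>0$ depending on the task. Multiplied by $\lambda$, such terms change a logit by $o(1)$. We take $\lambda=C_X\log(1/\epsilon)$ with $C_X$ large enough that these terms are $O_X(\epsilon^2)$.

**Depth 3.** Put $\delta=\epsilon/2$ and
$$
\phi(S)=\min_{i\in S}v^\top x_i+\delta\,r(S)^2.
$$
Assign to each $A$ a node $H_A$ with predecessors $Q_A$ and $R$. We show that its height minus $\delta r(S)^2$ is larger at $S=A$ than on any other menu, by at least $\delta\sigma^2$.

*Inactive $A$.* Give $H_A$ zero taste, with biases that put constant weight $2\delta r(A)<\epsilon/4$ on $R$. Since $Q_A$ has height 0, the quantity in question is
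$$
2\delta r(A)r(S)-\delta r(S)^2=\delta r(A)^2-\delta\bigl(r(S)-r(A)\bigr)^2,
$$
which has the required margin.

*Active $A$.* Give $H_A$ taste $-\lambda v$, bias $\lambda(d_A(A)+\sigma/2)$ on $Q_A$, and bias 0 on $R$. The log-odds of $Q_A$ against $R$ are
$$
\lambda\bigl(d_A(A)-d_A(S)+\sigma/2\bigr)+o(1).
$$
By (9), up to exponentially small mass, $H_A$ follows $Q_A$ if $d_A(S)\le d_A(A)$ and follows $R$ otherwise. On $A$, it reports $c(A)$ and has height $g_A(A)\ge1$.

For $S\ne A$ there are two possibilities. If $H_A$ follows $Q_A$ and $g_A(S)=g_A(A)$, then $r(S)\ge r(A)+\sigma$, and the term $\delta r(S)^2$ supplies the margin. Otherwise its height is $r(S)<1/4$ or $g_A(S)\le g_A(A)-1$, and the margin is at least $3/4-\delta/16$.

For small $\epsilon$, each $H_A$ has error at most $\epsilon/2$ on $A$, and Lemma 7 applies with $\eta=\delta\sigma^2/2$. The sink has norm $O_X(\log(1/\epsilon)/\epsilon)$. All other tastes are $O_X(\lambda)$, and there are at most $2m+2$ nodes.

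**Depth 4.** For active $A$, add a node $H_A'$ with taste $\lambda v$. It receives $H_A$ with bias $-\lambda(d_A(A)-\sigma/2)$ and $R$ with bias 0. The height of $H_A$ exceeds $r(S)$ by $d_A(A)\ge3/4$ on $A$, and by at most $d_A(A)-\sigma$ elsewhere. Hence $H_A'$ reports $c(A)$ on $A$ and follows $R$ on all other menus.

Assign each active $A$ to $H'_A$, and assign all inactive menus to one source with taste $-\lambda v$. Lemma 7 applies with $\eta=1/8$ and
$$
\phi(S)=\min_{i\in S}v^\top x_i+\tfrac12\mathbf 1[S\text{ is active}].
$$
After deleting unused nodes, at most $3m+3$ remain, all with logarithmic norm. A catalog has finitely many tasks, so the constants can be chosen to depend on the catalog alone. $\square$

### A.6. Proof of Theorem 5

**The base task.** Take the six points
$$
o=(0,0),\quad b=(1,1),\quad b'=(-1,1),\quad r=(2,4),\quad \ell=(-2,4),\quad z=(0,10).
$$
In the order $o,b,r,z,\ell,b'$ they form a strictly convex hexagon. Let $A=\{o,b,b',r,\ell\}$ have target $o$. Its three *neighbors* $A-\ell$, $A-r$, and $A+z$ have target $b$. We use three properties, each preserved by invertible affine maps.

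**(P1)** With $o$ as origin, $r=3b+b'$, $\ell=b+3b'$, and $z=5b+5b'$.

**(P2)** For every $u\in\mathbb R^2$ there is a neighbor $S$ such that $u^\top\mu^S\le u^\top\mu^A$ for all sources.

To verify (P2), note that $A=\{(s,s^2):s=-2,\dots,2\}$. If $u_2\ge0$, the sequence $u_1s+u_2s^2$ is convex. If $|u_1|\ge3|u_2|$, it is monotone. In either case it is maximized at $\ell$ or $r$, and deleting that item cannot raise a source's mean score. In the remaining case, every score on $A$ is at least $-10|u_2|=u^\top z$, so adding $z$ cannot raise the mean.

**(P3)** If $w^\top(o-b)\ge0$ and $w^\top(r-b)\ge0$, then $b$ minimizes $w^\top y$ over $y\in A$. This holds because $o$ and $r$ are the vertices adjacent to $b$.

**Three copies.** Fix a nondegenerate triangle $y_0,y_1,y_2$, with indices modulo 3. Copy $j$ is the image of the base task under an affine map whose linear part sends
$$
o-b\mapsto s_j(y_{j+1}-y_j),\qquad r-b\mapsto s_j(y_{j+2}-y_j).
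$$
Choose the scales $s_j>0$ so that menus in different copies have different diameters. Choose the translations so that all 18 points are distinct.

Condition (E) follows from convex position. For (T), it remains to compare $A-\ell$ with $A-r$. In the base task both have $o$ as their unique lowest point, and they are unequal, so they are not translates.

For every $w$, some $y_j$ minimizes $w^\top y$ on the triangle. By (P3), $b$ then minimizes $w^\top y$ on $A$ in copy $j$.

**Lemma 14 (Persistence at any width).** *Fix a copy and a sufficiently small $\epsilon$. Let $q$ be a source, or a node with source predecessors and taste norm at most $\epsilon^{-2}$. If $p_q^A(o)\ge1-2\epsilon$, then $p_q^S(o)\ge1-24\epsilon$ for some neighbor $S$.*

*Proof.* Consider first a source $s$, and put $\eta_s=1-p_s^A(o)$. If $\eta_s\le1/2$, the odds of $b$ and of $b'$ against $o$ are at most $2\eta_s\le1$. By (P1), the odds of each of $\ell,r,z$ against $o$ are at most $(2\eta_s)^4$.

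The total variation distance between $p_s^A$ and $p_s^S$ is the probability of the extra item in the larger menu, which is at most its odds against $o$. Hence, for every neighbor $S$,
$$
d_{\mathrm{TV}}(p_s^A,p_s^S)\le\min\{1,(2\eta_s)^4\}\le2\eta_s,\qquad 1-p_s^S(o)\le3\eta_s.\tag{10}
$$
These bounds are trivial when $\eta_s>1/2$. They prove the lemma when $q$ is a source.

Otherwise, let $u$ be the taste of $q$ and let $\alpha^A,\alpha^S$ be its routing weights. Choose $S$ by (P2), so that $d_s=u^\top(\mu_s^A-\mu_s^S)\ge0$ for every predecessor $s$. Then
$$
\alpha_s^S=\alpha_s^Ae^{-d_s}/Z,\qquad Z=\sum_s\alpha_s^Ae^{-d_s}.
$$
Since $\sum_s\alpha_s^A\eta_s\le2\epsilon$, the sources with $\eta_s\le4\epsilon$ have $\alpha^A$-mass at least $1/2$. For these sources, (10) gives $d_s\le\epsilon^{-2}\Delta(8\epsilon)^4\le\log2$. Thus $Z\ge1/4$, and $\alpha_s^S\le4\alpha_s^A$ for all $s$. Consequently,
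$$
1-p_q^S(o)\le\sum_s4\alpha_s^A\cdot3\eta_s\le24\epsilon.\qquad\square
$$

**The sink.** Take a circuit of depth at most 3 with error at most $\epsilon$ and all taste norms at most $\epsilon^{-2}$. Let $w$ be the sink's taste, and work in a copy where $b$ minimizes $w^\top y$ on $A$.

Lemma 14 applies to every member of $G_A$. By (1) and the pigeonhole principle, there are a neighbor $S$ and a set $G\subseteq G_A$ with $\gamma^A(G)\ge1/6$ such that $p^S(o)\ge1-24\epsilon$ on $G$. The target of $S$ is $b$, so $\gamma^S(G)\le2\epsilon$ by (1).

On $G$, the summaries on $A$ and $S$ lie within $2\epsilon\Delta$ and $24\epsilon\Delta$ of $o$, respectively. Hence
$$
f(A)-f(S)\le26\epsilon\Delta\|w\|.
$$
On $G_S$, we have $f(S)\le w^\top b+2\epsilon\Delta\|w\|$, while $f(A)\ge w^\top b$ by the choice of copy. Lemma 6, applied to the menus $A,S$ and the sets $G,G_S$, gives
$$
28\epsilon\Delta\|w\|\ \ge\ \log\frac{(1/6)(1/2)}{2\epsilon}=\log\frac1{24\epsilon}.
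$$
Therefore, for small $\epsilon$,
$$
N_3^*(\epsilon)\ge\min\left\{\epsilon^{-2},\ \frac{1}{28\Delta\epsilon}\log\frac1{24\epsilon}\right\}
=\Omega\!\left(\frac{\log(1/\epsilon)}{\epsilon}\right).
$$
Theorem 4 supplies both upper bounds, and (K1) supplies the depth-4 lower bound. $\square$
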